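\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbb{B}}
\def\one{\mathbf{1}}
\def\dd{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal Signal Analysis via a Single Pixelated Spectrogram Level Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A level set of the spectrogram retains one bit at each point of the time-frequency plane, and no phase. Ghosh, Lin and Sun proved that level sets observed in a window of size $L$ detect one of the first $k_0$ Hermite functions in white noise at signal strength of order $k_0^{1/4}\sqrt{\log L}$, and identify it at strength of order $k_0^{5/4}\sqrt{\log L}$. We lower both thresholds to $\sqrt{2\log k_0}+O(1)$ and determine the limiting error probabilities. These coincide with the minimax errors for an observer who sees the entire noisy signal. Our procedure reads a single level set, and only at $k_0(\log k_0)^{O(1)}$ grid points. It also applies to general dictionaries, and to superpositions of modes without any separation condition. The proof recovers the modulus from Brownian exit times of the pixelated set, synchronizes local phases across the window, and controls the correlation between the phase errors and the noise by a parity argument.
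\end{abstract}

\noindent{\bf Keywords:} Gabor spectrogram, level sets, minimax detection, one-bit measurements, exit times, phase synchronization

\section{Introduction}
The short-time Fourier transform (STFT) describes a signal through its correlations with the time-frequency shifts of a window. For the Gaussian window $g(t)=2^{1/4}e^{-\pi t^2}$ it reads
\[
V_gy(u,v)=\int_\R y(t)g(t-u)e^{-2i\pi tv}\dd t,
\]
and $|V_gy|^2$ is the Gabor spectrogram \cite{Gr}. Many methods keep only a geometric summary of this function, such as its ridges or its zeros. It is natural to ask how much statistical power such a summary gives up.

The use of zeros goes back to Flandrin \cite{Fla}, and was connected to Gaussian analytic functions in \cite{BFC}. Ghosh, Lin and Sun \cite{GLS} proposed to use the level sets
\[
\Lambda(\theta)=\{u+iv\in\B_L:\ |V_gy(u,v)|\ge\theta\},\qquad \B_L=\{u+iv:\ |u|,|v|\le L\},
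\]
and proved guarantees for them. In their model $y=\lambda h_k+\xi$, where $h_k$ is a Hermite function of unknown index $1\le k\le k_0$, $\xi$ is real white noise and $L\ge\sqrt{k_0/\pi}$. Their test asks whether a high level set is non-empty, and their estimator locates the maximum of the spectrogram. Both need the signal to rise above the noise pointwise. Since $\max|V_gh_k|$ is of order $k^{-1/4}$, this costs a power of $k_0$.

We know of no later improvement of these rates. Poinas and Bardenet \cite{PB} show, for complex noise, that a Hermite function traps $k$ zeros inside its ridge; their hypothesis also requires a strength at least of order $k^{1/4}$. Miramont et al.\ \cite{Mir} build tests from the persistent homology of the zeros and assess their power numerically.

In this work, we show that one level set loses nothing in this problem as $k_0\to\infty$. The table lists sufficient signal strengths for a fixed error probability. The middle column follows from \cite[Theorems 3--5]{GLS}, whose constants satisfy $\mathfrak M(k_0)\asymp k_0^{-1/4}$ and $C(k_0)\asymp k_0$.
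\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|c|}\hline
Task & Order in \cite{GLS} & This paper\\\hline
Detection & $k_0^{1/4}\sqrt{\log L}$ & $\sqrt{2\log k_0}+O(1)$, optimal\\
Recovery of $k$ & $k_0^{5/4}\sqrt{\log L}$ & $\sqrt{2\log k_0}+O(1)$, optimal\\
Estimation of $|\lambda|$ & $k_0^{5/4}\log L$ & $\sqrt{2\log k_0}$\\\hline
\end{tabular}
\end{center}
Theorems \ref{thm:det} and \ref{thm:est} identify the $O(1)$ terms up to $o(1)$, and optimality holds among all procedures that see $y$ itself. For $k$ of order $k_0$, the spectrogram of a signal at this threshold tends to zero uniformly. We moreover observe less than \cite{GLS}: only a binary image of one level set, with $(\log k_0)^{O(1)}$ pixels per unit area. Such an image saturates for very strong signals, so our estimation result has an upper limit on $|\lambda|$ (see Remark \ref{rem:sat}). The detection result has none.

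These theorems follow from Theorem \ref{thm:main}, which states that the image reproduces the matched filter outputs $|\langle y,h\rangle|$ for general templates $h$. The main difficulty is the finite resolution. The image gives local phases to within a negative power of $\log k_0$, whereas the ridge of $h_k$ has length of order $\sqrt k$. The errors must therefore be shown to cancel, although they are functions of the same noise against which they are integrated.

Several ingredients come from elsewhere. The Laplacian of the log-spectrogram on its superlevel sets is central to Nicola and Tilli \cite{NT}. Obtaining the phase by integrating derivatives of the log-modulus is the method of Pr\r{u}\v{s}a, Balazs and S{\o}ndergaard \cite{PBS}. Synchronization by averaging over paths, and the logarithmic variance in dimension two, appear for independent errors in Abbe et al.\ \cite{AMMSS}. That noise regularizes a sampled Bargmann transform, uniformly in the signal, is exploited in \cite{EFKR}. The detection limit for the fully observed model is classical \cite{BB}, and we include a short proof only for completeness. Related work on phase retrieval treats stability from unquantized Gabor magnitudes \cite{GR}, and one-bit magnitudes with Gaussian measurement vectors \cite{CY}.

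Our results are asymptotic. The powers of the logarithm are large and have not been optimized, and we make no claim about performance at moderate $k_0$.

\section{STFT and white noise}

\subsection{The short-time Fourier transform}
All signals are real, $\|\cdot\|$ is the norm of $L^2(\R)$, and $z=u+iv$. We use the following facts on the Bargmann transform \cite[Section 3.4]{Gr}. For the orthonormal Hermite basis $(h_k)_{k\ge0}$, the formula
\[
Wh_k(z)=\frac{\pi^{k/2}z^k}{\sqrt{k!}}\,e^{-\pi|z|^2/2}
\]
defines an isometry $W:L^2(\R)\to L^2(\C)$. For real $f$ we have $Wf(\bar z)=\overline{Wf(z)}$ and $|V_gf(u,v)|=|Wf(z)|\le\|f\|$. The kernel $K(z,w)=\sum_kWh_k(z)\overline{Wh_k(w)}$ satisfies
\[
|K(z,w)|=e^{-\pi|z-w|^2/2},\qquad Wf(z)=\int_\C K(z,w)Wf(w)\dd w .
\]
Integrals over subsets of $\C$ are with respect to area. The radial function $\log|Wh_k|$ is maximal at $r_k=\sqrt{k/\pi}$ and has second derivative at most $-\pi$. With Stirling's bound, this gives
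\begin{equation}\label{eq:ring}
|Wh_k(z)|\le\|Wh_k\|_\infty\,e^{-\pi(|z|-r_k)^2/2},\qquad \|Wh_k\|_\infty\le k^{-1/4}\qquad(k\ge1).
\end{equation}

\begin{definition}
A Gabor field is a function $V(z)=F(z)e^{-\pi|z|^2/2}$ with $F$ entire.
\end{definition}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $D(z,r)$ is an open disc. For each $z_0$, the function $|V(z_0+z)|e^{\pi|z|^2/2}$ is the modulus of the entire function $F(z_0+z)e^{-\pi\bar z_0z-\pi|z_0|^2/2}$. The mean value property and Cauchy's estimate therefore give an absolute constant $C_0\ge1$ such that, for $|z-z_0|\le1$,
\begin{equation}\label{eq:local}
|V(z)|\le C_0\int_{D(z_0,2)}|V|,\qquad
\big||V(z)|-|V(z_0)|\big|\le C_0|z-z_0|\sup_{D(z_0,2)}|V| .
\end{equation}

\subsection{Gaussian white noise}\label{sec:noise}
Real white noise $\xi$ has independent standard Gaussian coefficients $\xi_j=\langle\xi,h_j\rangle$. For $y=f+\xi$, put $y_j=\langle y,h_j\rangle$. Then $Wy=\sum_jy_jWh_j$ is almost surely a Gabor field, and $|V_gy|=|Wy|$ \cite{BFC}. We write $\P_f$ and $\E_f$ for probability and expectation in this model. In our normalization $\E|W\xi(z)|^2=1$. The series for the noise in \cite{GLS} carries an extra factor $\sqrt\pi$, which amounts to rescaling strengths and levels by $\sqrt\pi$.

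We shall use a spatial realization of the noise. Let $N$ be circular complex white noise on the upper half-plane, with $\E|N(A)|^2$ equal to the area of $A$. Extend it to $\C$ by $N(A^*)=\overline{N(A)}$, where $A^*$ is the mirror image of $A$ in the real axis. The variables $\int\overline{Wh_j}\dd N$ are real, independent and standard Gaussian, and we take them as the $\xi_j$. Thus
\begin{equation}\label{eq:Y}
Wy(z)=\int_\C K(z,w)\,Y(\mathrm dw),\qquad Y(\mathrm dw)=Wf(w)\dd w+N(\mathrm dw).
\end{equation}
Call $S$ symmetric if $S=S^*$. The restrictions of $Y$ to disjoint symmetric sets are independent. Restricting the integral in \eqref{eq:Y} to a symmetric set again gives a Gabor field, since the resulting coefficients are Gaussian with bounded means and variances.

\section{The spectrogram seen through one level set}

\subsection{Exact level sets}
Let $X$ be standard planar Brownian motion, with expectation $\mathbf E_z$ when started at $z$. For a bounded open set $O$, let $\tau_O$ be its exit time and put $U_O(z)=\pi\mathbf E_z\tau_O$. This function vanishes outside $O$, and is smooth with $\Delta U_O=-2\pi$ in $O$.

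\begin{proposition}\label{prop:exact}
Let $V$ be a Gabor field, $\theta>0$, and $O$ a bounded component of $\{|V|>\theta\}$. Then $|V|=\theta e^{U_O}$ on $O$. In particular, $O$ and $\theta$ determine $V$ up to a unimodular constant.
\end{proposition}

All proofs are given in Section \ref{sec:proofs}. The last assertion relies on analytic continuation and is of little use at finite resolution. The exit time formula, however, is stable.

\subsection{Pixelated level sets}
Let $n$ be an integer larger than a suitable absolute constant. From now on,
\begin{equation}\label{eq:par}
5n^2\le L\le e^n,\qquad \theta=n^{-18},\qquad a=n^{-50},\qquad b=n^2,\qquad \rho=n^{-20}.
\end{equation}
The case of main interest is $n\asymp\log L$. We identify $\Z^2$ with $\Z+i\Z$.

\begin{definition}
A pixel is a closed axis-parallel square of side $a$ centered at a point of $a\Z^2\cap\B_L$. The image $P$ of a Gabor field $V$ is the union of the pixels at whose centers $|V|\ge\theta$.
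\end{definition}

For $V=Wy$, observing $P$ is the same as observing the finite set $\Lambda(\theta)\cap a\Z^2$. For $x\in\Z^2$, let $Q_x(t)$ be the closed axis-parallel square with center $bx$ and side $tb$. We call $Q_x=Q_x(1)$ a block, and set
\[
I=\{x\in\Z^2:\ Q_x(6)\subset\B_L\},\qquad O_x=\operatorname{int}\big(P\cap Q_x(5)\big),\qquad U_x=U_{O_x}.
\]
The set $I$ is a square grid, and $\mathcal Q=\bigcup_{x\in I}Q_x$ is symmetric and contains $\B_{L-4b}$.

\begin{proposition}\label{prop:pixel}
Let $x\in I$, let $V$ be a Gabor field with $|V|\le M$ on $Q_x(6)$, and put $\eta=C_0aM$.
\begin{itemize}
\item[(a)] If $\eta<\theta$, then $|V|\ge(\theta-\eta)e^{U_x}$ on $O_x$.
\item[(b)] If $\sup U_x\le n$, then $|V|\le(1+a)(\theta+\eta)e^{U_x}$ on $Q_x(4)$.
\end{itemize}
\end{proposition}

\subsection{Matched filters from the image of a noisy signal}
\begin{definition}
A template is a real $h$ with $\|h\|=1$ and $\|Wh\|_{L^2(\C\setminus\B_{L-4b})}\le n^{-3}$. A real signal $f$ is admissible if either $\|f\|\le n$, or $f=\lambda h_k$ with $k\ge1$ and $\|Wf\|_\infty\le n$.
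\end{definition}

Given the image of $Wy$ and a template $h$, the algorithm of Section \ref{sec:algo} first decides whether $h$ is \emph{visible}. It then returns a number $T(h)\ge0$, which is zero if $h$ is not visible. It uses no knowledge of $f$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ such that, under \eqref{eq:par}, for every admissible $f$ and every template $h$,
\begin{gather*}
\P_f[h\text{ is not visible}]\le C_1n^{-3},\\
\P_f\Big[h\text{ is visible and }\big|T(h)-|\langle y,h\rangle|\big|>C_1n^{-2}(1+\|f\|)\Big]\le e^{-2n}.
\end{gather*}
\end{theorem}

The second bound is strong enough for a union over $e^n$ templates. The first is needed only for the templates actually present in the signal.

\section{Signal analysis via a single level set}

\subsection{The generative and observational models}\label{sec:model}
We let $k_0\to\infty$, write $\lambda_0=\sqrt{2\log k_0}$, and denote the standard normal distribution function by $\Phi$.
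\begin{itemize}
\item (Generative model.) As in \cite{GLS}, $y=\lambda h_k+\xi$, with $\lambda\in\R$ and $1\le k\le k_0$ unknown.
\item (Observational model.) We see only the image $P$ of $Wy$, with $L=\sqrt{k_0/\pi}$ and any integer $n$ such that $\log k_0\le n\le k_0^{1/40}$. If a larger window is available, the excess is discarded.
\end{itemize}
With $n=\lceil\log k_0\rceil$, the observation consists of $O(k_0\log^{100}k_0)$ bits.

\subsection{Signal detection}
We test $H_0:y=\xi$ against $H_1:y=\lambda h_k+\xi$. For $\alpha\in(0,1)$, define $q_\alpha$ by $\P[\max_{1\le j\le k_0}|\xi_j|>q_\alpha]=\alpha$, and consider the test
\begin{equation}\label{eq:test}
\psi=\one\Big\{\max_{1\le j\le k_0}T(h_j)>q_\alpha\quad\text{or}\quad\max_{x\in I}\ \sup U_x\ge\log\frac n{2\theta}\Big\}.
\end{equation}
The second condition serves for signals that are too strong to be admissible.

\begin{theorem}\label{thm:det}
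Fix $\alpha\in(0,1)$ and $t\in\R$. In the set-up of Section \ref{sec:model}, the following hold.
\begin{itemize}
\item[(a)] The test \eqref{eq:test} satisfies $\P_0[\psi=1]\le\alpha+o(1)$ and
\[
\max_{1\le k\le k_0}\ \sup_{|\lambda|\ge\lambda_0+t}\P_{\lambda h_k}[\psi=0]\le(1-\alpha)\Phi(-t)+o(1).
\]
\item[(b)] Any test $\psi'$ based on all of $y$, with $\P_0[\psi'=1]\le\alpha+o(1)$, satisfies
\[
\max_{1\le k\le k_0}\P_{(\lambda_0+t)h_k}[\psi'=0]\ge(1-\alpha)\Phi(-t)-o(1).
\]
\end{itemize}
In particular, for fixed $\delta\in(0,1/2)$, the strength above which both error probabilities can be kept below $\delta$ is
\[
\sqrt{2\log k_0}+\Phi^{-1}\Big(\frac{1-2\delta}{1-\delta}\Big)+o(1),
\]
whether one observes the image $P$ or the whole of $y$.
\end{theorem}

\subsection{Signal estimation}
Let $\hat k$ be the smallest maximizer of $T(h_j)$ over $1\le j\le k_0$, and let $\hat\lambda=T(h_{\hat k})$.

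\begin{theorem}\label{thm:est}
Fix $t\in\R$. In the set-up of Section \ref{sec:model}, uniformly over $1\le k\le k_0$ and $\lambda_0+t\le|\lambda|\le nk^{1/4}$,
\[
\P_{\lambda h_k}[\hat k=k]\ge\Phi(t)-o(1).
\]
If $t\ge0$, then also $\big|\hat\lambda-|\lambda|\big|\le|\xi_k|+C_1n^{-2}(1+|\lambda|)$ with probability $1-o(1)$. Conversely, any estimator $\tilde k$ based on all of $y$ satisfies $\min_k\P_{(\lambda_0+t)h_k}[\tilde k=k]\le\Phi(t)+o(1)$.
\end{theorem}

\begin{remark}\label{rem:sat}
Some upper limit on $|\lambda|$ is unavoidable for a fixed level and grid. As $|\lambda|\to\infty$, every pixel other than the central one belongs to $P$, and the central one does not depend on $k$. The estimators of \cite{GLS} may query exact level sets at all levels. These determine $|Wy|$ on $\B_L$, and hence $\pm y$, as in Proposition \ref{prop:exact}. In that model one can use $|y_j|$ in place of $T(h_j)$, and the upper limit disappears.
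\end{remark}

\subsection{General dictionaries and several modes}
\begin{theorem}\label{thm:dict}
Assume \eqref{eq:par}. Let $\mathcal H$ be a non-empty family of at most $e^n$ templates, let $\|f\|\le n$ and $\delta\in(0,1)$, and put
\[
\widehat{\mathcal H}=\big\{h\in\mathcal H:\ T(h)>\sqrt{2\log(|\mathcal H|/\delta)}+1\big\}.
\]
Fix at most $s$ templates $h\in\mathcal H$, where $1\le s\le n^2$, each satisfying
\[
|\langle f,h\rangle|>\sqrt{2\log(|\mathcal H|/\delta)}+\sqrt{2\log(s/\delta)}+2 .
\]
With probability at least $1-2\delta-C/n$, the set $\widehat{\mathcal H}$ contains all of them, and contains no template orthogonal to $f$.
\end{theorem}

The templates need not be orthogonal to one another; for example, they may be real chirps concentrated in the window. For $\mathcal H=\{h_1,\dots,h_{k_0}\}$, the theorem recovers exactly the indices in a superposition of $s$ modes of norm at most $n$ whose coefficients exceed the stated bound. The indices may be consecutive.

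\section{Algorithm for signal learning via a single level set}\label{sec:algo}
A \emph{crossing} of $x\in I$ is a horizontal or vertical segment joining opposite sides of $Q_x(3)$. It is \emph{clear} if its open $\rho$-neighborhood lies in $P$, which is a closed condition on its position. Let $G_x$ be the union of the clear crossings of $x$.

We say that $x$ is \emph{anchored} if $Q_x$ meets both a clear horizontal and a clear vertical crossing of $x$. The \emph{anchor} $p_x\in Q_x$ is then the intersection of the lowest and the leftmost of these. We orient the edges $e=(x,x')$ of the grid $I$ so that $x'\in\{x+1,x+i\}$. If $x'$ is anchored, then $p_{x'}\in G_x$, because one of the two crossings defining $p_{x'}$ is also a crossing of $x$.

\medskip\noindent\textbf{Algorithm 1.} The input is the image $P$ and a template $h$.

\smallskip\noindent\textbf{Step 1.} Declare $h$ visible if every $x\in I$ is anchored and satisfies
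\[
\beta_x:=\int_{Q_x\setminus G_x}|Wh|\le n^{-4}.
\]
If $h$ is not visible, return $T(h)=0$.

\smallskip\noindent\textbf{Step 2.} Join $p_x$ to each $z\in G_x$ by two segments: first horizontal and then vertical if the vertical crossing through $z$ is clear, and in the other order if not. This path lies in $G_x$. Integrating along it, set
\begin{equation}\label{eq:Vhat}
\widehat V_x(z)=\theta\exp\Big(U_x(z)+i\int_{p_x}^z\big[(\partial_uU_x+\pi u)\dd v-(\partial_vU_x+\pi v)\dd u\big]\Big).
\end{equation}

\smallskip\noindent\textbf{Step 3.} For the edges $e=(x,x')$, choose real numbers
\[
\omega_e\equiv\arg\widehat V_x(p_{x'})-c_e\pmod{2\pi}
\]
whose oriented sum around each unit square of $I$ lies in $(-\pi,\pi]$. The constants $c_e$ are defined below. To do this, take principal values on the horizontal edges and on the leftmost column, and then fix the other vertical edges from left to right.

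\smallskip\noindent\textbf{Step 4.} For $x',x\in I$, fix a shortest lattice path from $x'$ to $x$ that stays within distance $2$ of the segment $[x',x]$. Let $J_x(e)$ be the signed number of traversals of $e$ by this path, averaged over $x'\in I$. Put $\hat\chi_x=\sum_eJ_x(e)\omega_e$.

\smallskip\noindent\textbf{Step 5.} Return
\[
T(h)=\Big|\sum_{x\in I}e^{i\hat\chi_x}\int_{Q_x\cap G_x}\widehat V_x\,\overline{Wh}\Big|.
\]

\medskip
The constants $c_e$ remove the bias of the phase increments. Call a Gabor field $V$ \emph{regular at $x$} if $|V|\le2n$ on $Q_x(6)$ and, for the image of $V$, the site $x$ and its neighbors in $I$ are anchored. For $e=(x,x')$, put
\[
\varepsilon_e(V)=\arg\big(\widehat V_x(p_{x'})\,V(p_x)\,\overline{V(p_{x'})}\big)\in(-\pi,\pi]
\]
if $V$ is regular at $x$, and $\varepsilon_e(V)=0$ otherwise. Lemma \ref{lem:phase} below shows that this is well defined. We set $c_e=\E[\varepsilon_e(W\xi)]$, a deterministic number depending only on $e$, $n$ and $L$.

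\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:exact}}
\begin{proof}
Let $O$ be any bounded open set and $\tau=\tau_O$. The function $\log|F|$ is subharmonic, and $\mathbf E_z|X_\tau|^2=|z|^2+2\mathbf E_z\tau$. Therefore
\begin{equation}\label{eq:dynkin}
\log|V(z)|\le\mathbf E_z\log|V(X_\tau)|+U_O(z),
\end{equation}
with equality if $V$ has no zero in the closure of $O$. For the component in the statement, $|V|\ge\theta$ on the closure and $|V|=\theta$ on $\partial O$, which gives the formula. If two Gabor fields have the same non-zero modulus on $O$, their quotient is holomorphic and unimodular there, hence constant. The identity theorem finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pixel}}
\begin{proof}
By \eqref{eq:local}, $|V|\ge\theta-\eta$ on the closure of $O_x$. The equality case of \eqref{eq:dynkin} gives (a).

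For (b), put $\tau=\tau_{O_x}$. From any starting point $z$, optional stopping bounds the probability that $X$ reaches distance $n/2$ from $z$ by time $\tau$ by
\[
\frac{2\mathbf E_z\tau}{(n/2)^2}\le\frac8{\pi n}\le e^{-1}.
\]
The distance from $Q_x(4)$ to $\partial Q_x(5)$ is $n\cdot n/2$. By the strong Markov property, a path started in $Q_x(4)$ has $X_\tau\in\partial Q_x(5)$ with probability at most $e^{-n}$. In every other case, including $\tau=0$, the point $X_\tau$ lies in a pixel at whose center $|V|<\theta$, so that $|V(X_\tau)|\le\theta+\eta$. Since $M/(\theta+\eta)\le1/a$,
\[
\mathbf E_z\log|V(X_\tau)|\le\log(\theta+\eta)+e^{-n}\log(1/a)\le\log\big((1+a)(\theta+\eta)\big).
\]
Now apply \eqref{eq:dynkin}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We need four lemmas. The first is deterministic.

\begin{lemma}\label{lem:phase}
Let $V$ be a Gabor field with $|V|\le2n$ on $Q_x(6)$. A crossing of $x$ on which $|V|\ge2\theta$ is clear. If $x$ is anchored, then on $G_x$ we have $|V|\ge\theta/2$ and
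\[
\widehat V_x=\overline{s_x}\,e^{\zeta_x}V,\qquad\text{where } s_x=V(p_x)/|V(p_x)|\text{ and }|\zeta_x|\le n^{-8}.
\]
Consequently $|\varepsilon_e(V)|\le n^{-8}$ for every Gabor field $V$, and $|c_e|\le n^{-8}$.
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{eq:local}, since $2C_0n(\rho+a)<\theta$. Apply Proposition \ref{prop:pixel} with $M=2n$, so that $\eta/\theta\le Cn^{-31}$. Part (a) gives $|V|\ge\theta/2$ on $O_x$ and $U_x\le\log(4n/\theta)\le n$. Both parts together then show that
\[
H=U_x-\log(|V|/\theta)
\]
satisfies $|H|\le Cn^{-31}$ on $O_x\cap Q_x(4)$. The function $H$ is harmonic in $O_x$, and the $\rho$-neighborhood of $G_x$ lies in $O_x\cap Q_x(4)$. Hence $|\nabla H|\le Cn^{-31}/\rho=Cn^{-11}$ on $G_x$.

By the Cauchy--Riemann equations for $\log F$, formula \eqref{eq:Vhat} with $\log(|V|/\theta)$ in place of $U_x$ returns exactly $\overline{s_x}V(z)$. Thus we may take
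\[
\zeta_x(z)=H(z)+i\int_{p_x}^z(\partial_uH\dd v-\partial_vH\dd u).
\]
The path has length at most $6n^2$, so $|\zeta_x|\le Cn^{-9}\le n^{-8}$. Finally, $\varepsilon_e=\operatorname{Im}\zeta_x(p_{x'})$ in the regular case.
\end{proof}

Call a quantity \emph{negligible} if its modulus is at most $Ce^{-cn\log n}$. It remains negligible after multiplication by $e^{Cn}$, and in particular by any fixed power of the number of pixels. For $x\in I$, define
\[
S_x=Q_x(8)\cup Q_x(8)^*,\qquad V^x(z)=\int_{S_x}K(z,w)\,Y(\mathrm dw),\qquad \mu_x=\|Wf\|_{L^2(S_x)}.
\]
The sets $S_x$ have bounded overlap, so $\sum_x\mu_x^2\le C\|f\|^2$. In the rest of this subsection $f$ is admissible, and thus $\|Wf\|_\infty\le n$.

\begin{lemma}\label{lem:good}
There is an event $\mathcal E$, whose complement has negligible probability, on which
\begin{itemize}
\item[(i)] $|W\xi|\le n/8$ on $\B_L$;
\item[(ii)] $|Wy-V^x|\le e^{-n^2}$ on $Q_x(6)$ for all $x\in I$;
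\item[(iii)] $\big||Wy|-\theta\big|>e^{-n^2}$ at all pixel centers;
\item[(iv)] every $x\in I$ is anchored for the image of $Wy$.
\end{itemize}
Moreover, for that image, $\P_f[z\notin G_x]\le Cn^{-15}$ for each $x\in I$ and $z\in Q_x$.
\end{lemma}
\begin{proof}
Let $S$ be symmetric and at distance $d\ge0$ from $z_0$. On $D(z_0,2)$, the Gaussian field $\int_SK(z,w)N(\mathrm dw)$ has variance at most $e^{-\pi(d-2)_+^2}$. By \eqref{eq:local} and Minkowski's inequality, the supremum of its modulus on $D(z_0,1)$ has $L^p$ norm at most $C\sqrt p\,e^{-\pi(d-2)_+^2/2}$ for all $p\ge1$. Hence
\begin{equation}\label{eq:tail}
\P\Big[\sup_{z\in D(z_0,1)}\Big|\int_SK(z,w)N(\mathrm dw)\Big|>r\Big]\le C\exp\big(-cr^2e^{\pi(d-2)_+^2}\big).
\end{equation}
A union bound with $S=\C$ gives (i). Taking $S=\C\setminus S_x$ gives (ii), since $d\ge b$ and the signal contributes at most $2ne^{-\pi b^2/2}$.

We have $\E|W\xi(z)|^2=1$ and $|\E\,W\xi(z)^2|=e^{-2\pi v^2}$. So $Wy(z)$ is a planar Gaussian vector with principal variances $(1\pm e^{-2\pi v^2})/2$. Its major coordinate has density at most $1$. For $r\le\theta$, every line meets the annulus $\{w:||w|-\theta|\le r\}$ in length at most $4\sqrt r$. Conditioning on the minor coordinate and taking a union bound gives (iii). The same variances give
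\begin{equation}\label{eq:smallball}
\P_f[|Wy(z)|\le5\theta]\le C\min\Big\{\theta,\frac{\theta^2}{\min(1,|v|)}\Big\}.
\end{equation}

Let $\Gamma$ be a vertical crossing, or a horizontal one at distance at least $1$ from the real axis. Let $\Gamma'\subset\Gamma$ be a maximal progression of points with spacing $\theta/(2C_0n)$. We sum \eqref{eq:smallball} over $\Gamma'$. The points with $|v|\ge1$ contribute at most $Cn^3\theta$. On a vertical crossing, the two points nearest the real axis contribute at most $C\theta$, and the other points with $|v|<1$ at most $Cn\theta\log(n/\theta)$. Therefore
\begin{equation}\label{eq:net}
\P_f\big[\min\nolimits_{\Gamma'}|Wy|\le5\theta\big]\le Cn^{-15}.
\end{equation}
Under (i), it follows from \eqref{eq:local} and Lemma \ref{lem:phase} that $\Gamma$ is clear whenever $\min_{\Gamma'}|Wy|\ge3\theta$. Applied to the vertical crossing through $z$, this proves the last assertion.

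For (iv), fix $x$ and a direction. Choose $\lfloor n/10\rfloor$ crossings in that direction that meet $Q_x$ and are spaced $2n$ apart. In the horizontal case, choose them all on one side of the real axis, at distance at least $n$ from it. For each such $\Gamma$, let $S_\Gamma$ be the open strip of half-width $n$ around its line, together with the mirror image of this strip. These sets are disjoint, so the fields
\[
V_\Gamma=Wf+\int_{S_\Gamma}K(\cdot,w)N(\mathrm dw)
\]
are independent. By \eqref{eq:tail}, $|V_\Gamma-Wy|\le\theta$ on $\Gamma$ except with negligible probability. By \eqref{eq:net}, each event $\{\min_{\Gamma'}|V_\Gamma|\le4\theta\}$ therefore has probability at most $1/n$. They all occur with probability at most $n^{-\lfloor n/10\rfloor}$, which is negligible. So, except with negligible probability, one of the chosen crossings has $\min_{\Gamma'}|Wy|\ge3\theta$ and is clear. A union bound over $x$ and the two directions gives (iv).
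\end{proof}

A functional of $Y$ is \emph{odd} if it changes sign under $Y\mapsto-Y$, and \emph{even} if it is unchanged. It is \emph{local at $x$} if it depends only on the restriction of $Y$ to $S_x$. The next lemma measures the effect of the signal on such functionals.

\begin{lemma}\label{lem:shift}
Let $Z$ be a bounded functional of the restriction of $Y$ to a symmetric set $S$, and let $\mu=\|Wf\|_{L^2(S)}$. Then
\begin{equation}\label{eq:shift}
|\E_fZ-\E_0Z|\le\min(2,\mu)\sup|Z|,\qquad\text{and}\qquad|\E_fZ|\le\mu\,(\E_f|Z|^2)^{1/2}\ \text{ if $Z$ is odd}.
\end{equation}
Furthermore, for every $x\in I$,
\begin{equation}\label{eq:kappa}
\sum_{x'\in I}\frac{\min(2,\mu_{x'})}{1+|x-x'|}\le n^2 .
\end{equation}
\end{lemma}
\begin{proof}
Two translates of a Gaussian measure at Cameron--Martin distance $d$ have densities $p_1,p_2$ with $\int(\sqrt{p_1}-\sqrt{p_2})^2=2(1-e^{-d^2/8})\le d^2/4$. By Cauchy--Schwarz, the two expectations of $Z$ differ by at most
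\[
\tfrac d2\big(\|Z\|_{L^2(p_1)}+\|Z\|_{L^2(p_2)}\big).
\]
For the laws of $Y|_S$ under $\P_f$ and $\P_0$ we have $d=\mu$, which gives the first bound. For $\P_f$ and $\P_{-f}$ we have $d=2\mu$. An odd $Z$ has opposite means and equal second moments under these two laws, which gives the second.

If $\|f\|\le n$, Cauchy--Schwarz bounds the sum in \eqref{eq:kappa} by $C\|f\|\sqrt{\log L}\le Cn^{3/2}$. If $f=\lambda h_k$, then \eqref{eq:ring} shows that $\mu_{x'}$ is negligible unless $x'$ is within distance $7$ of the circle of radius $r_k/b$ about the origin. A disc of radius $R\ge1$ contains at most $CR$ such lattice points. Summing over dyadic distances from $x$ bounds the sum by $C\log L\le Cn$.
\end{proof}

The last lemma shows that small, even phase errors have little effect on a sum of odd local terms, although both depend on the same noise.

\begin{lemma}\label{lem:moment}
For $x\in I$, let $Z_x$ be odd and local at $x$, with $|Z_x|\le w_x$. Let $\phi_x=\sum_{x'\in I}\nu_{x,x'}$, where $\nu_{x,x'}$ is real, even and local at $x'$, with $\E_f\nu_{x,x'}=0$ and $|\nu_{x,x'}|\le j_{x,x'}$. The bounds $w_x$ and $j_{x,x'}$ are deterministic, and $\sum_{x'}j_{x,x'}^2\le\sigma^2$ for all $x$. Then, for even $p\ge2$,
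\begin{align}
\Big\|\sum_xZ_x\Big\|_{L^p(\P_f)}&\le Cp\,\|w\|_{\ell^2}(1+\|f\|),\label{eq:m0}\\
\Big\|\sum_xZ_x(e^{i\phi_x}-1)\Big\|_{L^p(\P_f)}&\le Cp^2\sigma\,\|w\|_{\ell^2}(1+\|f\|)\qquad\text{if }p\sigma\le c.\label{eq:m1}
\end{align}
\end{lemma}
\begin{proof}
We prove that, for every integer $m\ge0$,
\begin{equation}\label{eq:mm}
\Big\|\sum_xZ_x\phi_x^m\Big\|_{L^p(\P_f)}\le\big(Cp(m+1)\big)^{m+1}\sigma^m\|w\|_{\ell^2}(1+\|f\|).
\end{equation}
The case $m=0$ is \eqref{eq:m0}. Expanding the exponential and using $(m+1)^{m+1}/m!\le(m+1)e^{m+1}$ then gives \eqref{eq:m1}.

The $p$-th moment in \eqref{eq:mm} is the sum, over all choices of sites $x_r,x_{rl}\in I$, of
\[
\E_f\prod_{r=1}^p\Big(Z^{\#}_{x_r}\prod_{l=1}^m\nu_{x_r,x_{rl}}\Big),
\]
where $\#$ is complex conjugation for even $r$ and the identity for odd $r$. Call the labels $r$ \emph{heads} and the labels $(r,l)$ \emph{tails}. There are $q=p(m+1)$ labels. Join two labels if their sites $x,x'$ satisfy $S_x\cap S_{x'}\ne\emptyset$. In that case $x'$ is the image of $x$ under one of the $578$ bijections $x\mapsto x+d$ and $x\mapsto\bar x+d$ of $\Z^2$, where $|d|_\infty\le8$.

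By independence, the expectation factorizes over the connected components of this graph. If a component is a single tail, the term vanishes. We bound the factor of every other component by the product of the corresponding $w$'s and $j$'s. If a component has exactly one head, its product is odd. By \eqref{eq:shift}, we may then multiply its bound by the sum of $\mu_x$ over the sites of its labels.

To sum these bounds, choose for each remaining term a rooted spanning tree of each component. Mark each tree edge with one of the bijections above that maps the site of the parent to that of the child. There are at most $(578q+1)^q$ marked rooted forests on the labels. Fix one. The site of each label is now a fixed bijective function of the site of its root. We extend $w$, $j$ and $\mu$ by zero outside $I$, and let the sites of the roots range independently over $\Z^2$. This can only increase the sum.

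First fix the sites of all heads, and sum over the root of each component without heads. Such a component has at least two tails. Applying Cauchy--Schwarz to two of them, and $j\le\sigma$ to the others, gives a factor $\sigma$ per tail, uniformly in the sites of the heads. Next bound every remaining $j$ by $\sigma$. The sums over the remaining roots then factorize. A component with $s\ge2$ heads contributes at most $\|w\|_{\ell^2}^s$. A component with one head and $q'$ labels contributes at most $q'\|w\|_{\ell^2}\|\mu\|_{\ell^2}\le C^{q'}\|w\|_{\ell^2}\|f\|$.

Altogether, the $p$-th moment is at most $(Cq)^q\sigma^{pm}\|w\|_{\ell^2}^p(1+\|f\|)^p$. This is \eqref{eq:mm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: visibility.} By Cauchy--Schwarz and Lemma \ref{lem:good},
\begin{equation}\label{eq:beta}
\sum_x\E_f\beta_x^2\le b^2\sum_x\int_{Q_x}|Wh(z)|^2\,\P_f[z\notin G_x]\dd z\le Cn^{-11}.
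\end{equation}
Markov's inequality gives $\P_f[\max_x\beta_x>n^{-4}]\le Cn^{-3}$. With Lemma \ref{lem:good}(iv), this proves the first assertion.

\smallskip\noindent\textbf{Step 2: synchronization.} On $\mathcal E$, the field $Wy$ is regular at every site. For $e=(x,x')$, writing $\varepsilon_e=\varepsilon_e(Wy)$, we have
\[
\omega_e-(\varepsilon_e-c_e)\equiv\arg s_{x'}-\arg s_x\pmod{2\pi}.
\]
The oriented sum of the left side around a unit square is a multiple of $2\pi$ of modulus at most $\pi+8n^{-8}$, so it vanishes. Hence there are real numbers $\chi_x$ with $e^{i\chi_x}=s_x$ and $\omega_e=\chi_{x'}-\chi_x+\varepsilon_e-c_e$. If $\chi_*$ is their average over $I$, then
\begin{equation}\label{eq:sync}
\hat\chi_x=\chi_x-\chi_*+\sum_eJ_x(e)(\varepsilon_e-c_e).
\end{equation}

Let $x_e$ be the initial vertex of $e$, and suppose that $r=|x-x_e|\ge10$. If the path from $x'$ to $x$ uses $e$, then $x'$ lies in a sector with apex $x$, angle $C/r$ and radius $C|I|^{1/2}$. This sector contains at most $C(|I|/r+|I|^{1/2})\le C|I|/r$ lattice points. Since also $|J_x(e)|\le1$, we obtain
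\begin{equation}\label{eq:J}
|J_x(e)|\le\frac C{1+|x-x_e|},\qquad\sum_eJ_x(e)^2\le C\log L\le Cn .
\end{equation}

\smallskip\noindent\textbf{Step 3: localization.} For a Gabor field $V$ that is regular at $x$, define from $V$ and its image
\[
Z_x=s_x\int_{Q_x\cap G_x}\widehat V_x\overline{Wh},\qquad
A_x=\int_{Q_x\cap G_x}V\,\overline{Wh},\qquad
B_x=\one\{\beta_x\le n^{-4}\}\int_{Q_x\setminus G_x}V\,\overline{Wh}.
\]
Set all three to zero if $V$ is not regular at $x$. These quantities, and $\varepsilon_e$ for $x_e=x$, depend only on the restriction of $V$ to $Q_x(6)$. Plain letters will denote their values at $V=Wy$, and tildes their values at $V=V^x$. The latter are local at $x$. Replacing $V$ by $-V$ preserves the image and changes the sign of $s_x$. Hence $\tilde Z_x,\tilde A_x,\tilde B_x$ are odd and $\tilde\varepsilon_e$ is even.

On $\mathcal E$, the fields $Wy$ and $V^x$ select the same pixel centers in $Q_x(6)$, and both are regular at $x$. They therefore give the same $G_x$, anchors, $\beta_x$ and $\widehat V_x$. They differ by at most $e^{-n^2}$ and have modulus at least $\theta/2$ at the anchors. So, on $\mathcal E$, each plain quantity differs negligibly from its tilde version. Applied with $f=0$, this also shows that $c_e-\E_0\tilde\varepsilon_e$ is negligible.

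Up to a negligible error on $\mathcal E$, the sum in \eqref{eq:sync} is thus $\phi_x+\gamma_x$, where
\[
\phi_x=\sum_eJ_x(e)(\tilde\varepsilon_e-\E_f\tilde\varepsilon_e),\qquad
\gamma_x=\sum_eJ_x(e)(\E_f\tilde\varepsilon_e-\E_0\tilde\varepsilon_e).
\]
Grouping edges by their initial vertex, we see from Lemma \ref{lem:phase} and \eqref{eq:J} that $\phi_x$ has the form required in Lemma \ref{lem:moment}, with $\sigma=Cn^{-15/2}$. The numbers $\gamma_x$ are deterministic, and $|\gamma_x|\le Cn^{-6}$ by \eqref{eq:shift}, \eqref{eq:kappa} and \eqref{eq:J}.

\smallskip\noindent\textbf{Step 4: the error terms.} Suppose that $\mathcal E$ holds and $h$ is visible. Then $\sum_x(A_x+B_x)=\int_{\mathcal Q}Wy\,\overline{Wh}$. By \eqref{eq:sync}, $T(h)$ differs negligibly from $|\sum_xe^{i(\phi_x+\gamma_x)}\tilde Z_x|$. Up to a negligible error, $\big|T(h)-|\langle y,h\rangle|\big|$ is therefore at most $|R_1|+|R_2|+|R_3|+|R_4|$, where
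\begin{align*}
R_1&=\sum_xe^{i\gamma_x}\tilde Z_x(e^{i\phi_x}-1),& R_2&=\sum_x(e^{i\gamma_x}\tilde Z_x-\tilde A_x),\\
R_3&=\sum_x\tilde B_x,& R_4&=\langle y,h\rangle-\int_{\mathcal Q}Wy\,\overline{Wh}.
\end{align*}
We bound these four variables unconditionally.

Put $d_x=\int_{Q_x}|Wh|$, so that $\|d\|_{\ell^2}\le n^2$. Lemma \ref{lem:phase} gives
\[
|\tilde Z_x|\le Cn\,d_x,\qquad|e^{i\gamma_x}\tilde Z_x-\tilde A_x|\le Cn^{-5}d_x .
\]
Apply \eqref{eq:m1} to $R_1$ and \eqref{eq:m0} to $R_2$, with $p=4n$. By Markov's inequality, except with probability $2e^{-4n}$,
\[
|R_1|\le Cn^2\cdot n^{-15/2}\cdot n^3\,(1+\|f\|),\qquad|R_2|\le Cn\cdot n^{-3}(1+\|f\|).
\]

For $R_3$, we have $|\tilde B_x|\le2n^{-3}$ always, and $|\tilde B_x|\le2n\beta_x$ on $\mathcal E$. Hence $\sum_x\E_f|\tilde B_x|^2\le Cn^{-9}$ by \eqref{eq:beta}. Oddness, \eqref{eq:shift} and Cauchy--Schwarz give $|\E_fR_3|\le Cn^{-9/2}\|f\|$. Split $I$ into a bounded number of classes, in each of which the sets $S_x$ are disjoint. Within a class the $\tilde B_x$ are independent. Bernstein's inequality, applied to the real and imaginary parts in each class, shows that except with probability $Ce^{-4n}$,
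\[
|R_3-\E_fR_3|\le C\big(\sqrt{n\cdot n^{-9}}+n\cdot n^{-3}\big)\le Cn^{-2}.
\]

Finally, $R_4=\langle y,h'\rangle$, where $h'$ is the image of $\one_{\C\setminus\mathcal Q}Wh$ under the adjoint of $W$. This function is real because $\mathcal Q$ is symmetric, and $\|h'\|\le n^{-3}$ because $h$ is a template. So $|R_4|\le n^{-3}(\|f\|+3\sqrt n)$ except with probability $e^{-4n}$.

Each term is thus at most $Cn^{-2}(1+\|f\|)$. The exceptional probabilities, including that of the complement of $\mathcal E$, add up to less than $e^{-2n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
For large $k_0$, condition \eqref{eq:par} holds. We first check that $h_j$ is a template for $1\le j\le k_0$. Since $r_j\le L$, \eqref{eq:ring} shows that the radial probability density $|Wh_j|^2$ has negligible mass outside $D(0,L+b)$. Any circle about the origin of radius at most $L+b$ has at most a fraction $C\sqrt{b/L}$ of its length outside $\B_{L-4b}$. The total mass outside $\B_{L-4b}$ is therefore at most $Cnk_0^{-1/4}\le n^{-6}$.

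If $j\ge n^{32}$, then for $h=h_j$ we always have $\beta_x\le b^2j^{-1/4}\le n^{-4}$. These templates are visible as soon as all sites are anchored. Note that $n^{32}\le k_0^{4/5}$ and $k_0e^{-2n}\le1/k_0$. Let $f=\lambda h_k$ be admissible, possibly with $\lambda=0$, and put $r=C_1n^{-2}(1+|\lambda|)$. By Theorem \ref{thm:main}, with probability $1-o(1)$ uniformly in $f$,
\begin{equation}\label{eq:bank}
\begin{aligned}
T(h_j)&\le|y_j|+r&&\text{for all }1\le j\le k_0,\\
T(h_j)&\ge|y_j|-r&&\text{for }j=k\text{ and for all }n^{32}\le j\le k_0 .
\end{aligned}
\end{equation}

By the definition of $q_\alpha$, we have $k_0\P[|\xi_1|>q_\alpha]\to-\log(1-\alpha)$. Gaussian tail asymptotics give $q_\alpha=\lambda_0+o(1)$. As $q_\alpha/n\to0$, they also show that the limit is unchanged when $q_\alpha$ is shifted by $O(1/n)$. Hence, for any set $\mathcal J$ of $(1-o(1))k_0$ indices,
\begin{equation}\label{eq:max}
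\P\big[\max\nolimits_{j\in\mathcal J}|\xi_j|\le q_\alpha\pm C/n\big]\to1-\alpha .
\end{equation}

\smallskip\noindent\textbf{Type I error.} If $f=0$, then on $\mathcal E$ Proposition \ref{prop:pixel}(a) with $M=n/8$ gives $e^{U_x}\le n/(4\theta)$ for all $x$. So the second condition in \eqref{eq:test} fails. By \eqref{eq:bank} and \eqref{eq:max}, the first holds with probability at most $\alpha+o(1)$.

\smallskip\noindent\textbf{Type II error.} Let $f=\lambda h_k$ with $|\lambda|\ge\lambda_0+t$, and put $m_f=\|Wf\|_\infty$. There are three cases.

If $|\lambda|\le n$, then $f$ is admissible and $r\le C/n$. Under \eqref{eq:bank}, acceptance requires both
\[
|\lambda+\xi_k|\le q_\alpha+C/n\qquad\text{and}\qquad\max_{n^{32}\le j\le k_0,\ j\ne k}|\xi_j|\le q_\alpha+C/n .
\]
These events are independent, with probabilities at most $\Phi(-t)+o(1)$ and $1-\alpha+o(1)$.

If $|\lambda|>n$ and $m_f\le n$, then $f$ is still admissible. By \eqref{eq:bank}, $T(h_k)\ge n/2-|\xi_k|>q_\alpha$ with probability $1-o(1)$.

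If $m_f>n$, we show that $\psi=1$ whenever $|W\xi|\le n/8$ on $\B_L$. This event does not involve $f$, and has probability $1-o(1)$. The point $z=r_ke^{i\pi/4}$ lies in $\B_{L-4b}$, hence in a block $Q_x$, and $|Wy(z)|\ge7m_f/8$. If $\psi=0$, then $\sup U_x<\log(n/(2\theta))\le n$. Proposition \ref{prop:pixel}(b) with $M=2m_f$ then gives
\[
|Wy(z)|\le(1+a)(\theta+2C_0am_f)\frac n{2\theta}\le(1+a)\big(\tfrac12+C_0n^{-31}\big)m_f,
\]
a contradiction. This proves (a).

\smallskip\noindent\textbf{Lower bound.} We use the standard truncated second moment argument. Put $\lambda=\lambda_0+t$. The likelihood ratio of $k_0^{-1}\sum_k\P_{\lambda h_k}$ with respect to $\P_0$ is at least
\[
\mathcal L=\frac1{k_0}\sum_{k=1}^{k_0}e^{\lambda y_k-\lambda^2/2}\,\one\{y_k\le\lambda_0\}.
\]
We have $\E_0\mathcal L=\Phi(-t)$ and, for large $k_0$,
\[
\operatorname{Var}_0\mathcal L\le e^{\lambda^2-\lambda_0^2/2}\,\Phi(\lambda_0-2\lambda)\le\frac{e^{-t^2}}{\lambda_0+2t}\to0 .
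\]
The average of $\P_{\lambda h_k}[\psi'=0]$ over $k$ is therefore at least $\E_0[\mathcal L(1-\psi')]\ge(1-\alpha)\Phi(-t)-o(1)$. This proves (b).

For the last assertion, let $t_\delta$ solve $(1-\delta)\Phi(-t_\delta)=\delta$. For $t>t_\delta$, apply (a) with $\alpha$ slightly smaller than $\delta$. For $t<t_\delta$, apply (b) with $\alpha=\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
\begin{proof}
By \eqref{eq:ring}, the signal $\lambda h_k$ is admissible. With probability $1-o(1)$, \eqref{eq:bank} holds and $\max_{1\le j\le k_0}|\xi_j|\le\lambda_0$. On this event,
\[
\max_{j\ne k}T(h_j)\le\lambda_0+r,\qquad
|\lambda|+\xi_k\operatorname{sgn}\lambda-r\le T(h_k)\le|\lambda|+|\xi_k|+r .
\]
The quantity $|\lambda|-2r$ increases with $|\lambda|$, so it is at least $\lambda_0+t-o(1)$. Hence $\hat k=k$ as soon as $\xi_k\operatorname{sgn}\lambda>-t+o(1)$, which gives the first assertion. If $t\ge0$, then $\lambda_0\le|\lambda|$, and the same inequalities give the bound on $\hat\lambda=\max_jT(h_j)$.

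For the converse, put the uniform prior on $k$ and let $\lambda=\lambda_0+t$ be known. The Bayes rule maximizes $y_j$. Its probability of success is $\P[\lambda+\xi_1>\max_{2\le j\le k_0}\xi_j]$. This tends to $\Phi(t)$, because $\max_{2\le j\le k_0}\xi_j-\lambda_0\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dict}}
\begin{proof}
By Theorem \ref{thm:main}, except with probability $e^{-n}+C_1sn^{-3}\le C/n$, the prescribed templates are visible and $\big|T(h)-|\langle y,h\rangle|\big|\le1$ for all visible $h\in\mathcal H$. Except with a further probability $2\delta$, we have $|\langle\xi,h\rangle|\le\sqrt{2\log(|\mathcal H|/\delta)}$ for all $h\in\mathcal H$, and $|\langle\xi,h\rangle|\le\sqrt{2\log(s/\delta)}$ for the prescribed templates. Since $T$ vanishes on templates that are not visible, both conclusions follow from the triangle inequality.
\end{proof}

\section{Conclusion and future work}
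For detecting and identifying a Hermite mode in white noise, a binary image of one spectrogram level set is asymptotically as good as the noisy signal itself. The powers of $k_0$ in the earlier guarantees are therefore not a cost of observing level sets.

Two questions remain open. The first is to find the least resolution at which Theorem \ref{thm:det} holds. With independent errors of fixed size, phases cannot be synchronized across a large planar grid \cite{AMMSS}. This suggests that a bounded number of pixels per unit area is not enough, but we have not proved it. The second is whether the level, which here decreases like a power of $\log k_0$, can be held fixed at a comparable resolution.

\end{document}
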